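# The Price of a Single Model over Multiple Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask how much worst-case loss is caused by requiring $K$ domains to share one non-convex model. We show that the answer is governed by the number of directions in which training can leave a bad stationary point. Suppose that, for every mixture of the domains, each stationary point with loss above $v$ has at least $r$ negative Hessian eigenvalues. Then a single model has loss at most $\max\{1,K/(r+1)\}\,v$ on every domain, and this factor is optimal for all $K$ and $r$. If $K>r$, the $r$ eigenvalues are below $-\gamma$, and the domain gradients lie in a ball of radius $\sigma$, the excess over $v$ is at most $\sigma^2\ln(K/r)/(r\gamma)$. This is tight up to a constant for $r+2\le K\le4^r$, and a refined form has an asymptotically exact constant. Both bounds are attained by second-order local search against an adversary that is gradually released from the uniform prior. Improving the factor $K/(r+1)$ takes exponentially many queries even when a better model exists.

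## 1 Introduction

A service that keeps one model for many domains needs that model to be accurate on each of them. Qian et al. (2019) formulate this requirement as a game between a non-convex model and an adversarial distribution over the domains. Their iterates are, on average, nearly stationary for the current mixture of domains, and their adversary has small regret. Such a guarantee controls the expected loss of a *randomly drawn* iterate. The oracle-based method of Chen et al. (2017) also produces a distribution over models. With convex losses one can average the parameters, but with non-convex losses the average may be poor.

The gap between one model and a distribution is real even when every mixture is easy to train. Let three domains consist of unit vectors on three lines in the plane, $60^\circ$ apart, and let the model be one principal component. No mixture has a spurious local minimum, and a random choice among the three lines has expected reconstruction error $1/2$ on each domain. Yet every single line has error at least $3/4$ on some domain. With two domains there is no such gap.

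This raises the following question. *If local search reaches loss $v$ on every mixture of the domains, what worst-case loss can a single model reach?*

In this work, we answer it for general smooth losses. The relevant quantity is the number $r$ of negative Hessian eigenvalues that a stationary point with loss above $v$ must have. The usual strict-saddle condition is the case $r=1$, and the ratio $3/2$ in the example is an instance of the general law $K/(r+1)$. Table 1 summarizes the results.

**Table 1:** Worst-case loss of a single model. Here $\sigma$ measures the disagreement between the domain gradients.

| Stationary points above $v$ have | Domains | Worst-case loss | Tightness |
|---|---|---|---|
| $r$ negative eigenvalues | $K\le r+1$ | $v$ | fails for $K=r+2$ |
| $r$ negative eigenvalues | $K>r+1$ | $\frac{K}{r+1}\,v$ | exact |
| $r$ eigenvalues below $-\gamma$ | $K>r+1$ | $v+\frac{\sigma^2\ln(K/r)}{r\gamma}$ | up to a constant, for $K\le4^r$ |

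The algorithms use two devices of Qian et al.: keeping the adversary near a prior, and regularizing it. Here these devices serve to avoid local minima that the worst-case loss has and the mixtures do not.

## 2 Related Work

Chen et al. (2017) turn an $\alpha$-approximate oracle for mixtures into an $\alpha$-approximate distribution over models, and show that returning one model is NP-hard in general. For one model, minimizing the even mixture gives the classical factor $K$ (see Bazgan et al. 2022). Thudi and Maddison (2024) remove the gap by working in a convex space of functions. Classical second-order conditions give a mixture with at most $K-1$ negative eigenvalues at a minimizer of the worst-case loss (Arutyunov 2000). This yields the existence statement in the first row of Table 1 for $K\le r$. It misses the critical case $K=r+1$, which includes two domains under the strict-saddle condition of Ge et al. (2015).

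The absence of a gap has also been studied as hidden convexity. It is known for two real or three complex quadratic forms on a sphere (Brickman 1961; Au-Yeung and Poon 1979), and for PCA with two groups (Tantipongpipat et al. 2019). Ricceri (2000) derives multiple critical points from a strict minimax inequality with one scalar multiplier, and our case $K=2$ is in the same spirit. The closest general result is by Chandrasekaran et al. (2025), following Gutkin, Jonckheere, and Karow (2004). They prove that there is no gap if global optimizers can be selected continuously in the multipliers, and they give a path-tracking algorithm. In contrast, we allow the optimizers to jump, and we determine how large the gap can be when it does not vanish.

Our additive bound borrows an idea from discrepancy theory: freeze the heavy constraints and move in a direction of small variance for an exponential potential (Lovett and Meka 2015; Levy, Ramadas, and Rothvoss 2017). Jones and McPartlon (2020) use it for linear functions on a sphere. Our bound applies to arbitrary smooth losses, and it sharpens theirs in the linear case. The sphere coverings in our lower bound are of a known kind (Böröczky and Wintsche 2003; Tikhomirov 2015), and we construct them for completeness.

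## 3 A Single Model over Multiple Domains

Let $f_1,\dots,f_K:\mathbb R^d\to[0,\infty)$ be the losses of $K\ge2$ domains, and let $\Delta$ be the simplex in $\mathbb R^K$. Write
$$\mathcal L(\mathbf p,W)=\mathbf p^\top\mathbf f(W),\qquad \mathcal F(W)=\max_kf_k(W),\qquad \mathcal F^*=\min_W\mathcal F(W).$$
We call $\mathcal L(\mathbf p,\cdot)$ a *mixture*. By the minimax theorem, the best worst-case expected loss of a distribution over models is
$$\mathcal F_{\rm ens}=\max_{\mathbf p\in\Delta}\min_W\mathcal L(\mathbf p,W)\le\mathcal F^*.$$

**Assumption 1.** The losses have locally Lipschitz Hessians. There is $R\ge1$ such that $\langle\nabla f_k(W),W\rangle\ge\|W\|$ for all $k$ and all $\|W\|\ge R$.

The second condition holds, for example, for Lipschitz losses with weight decay. Let $\mathcal B$ be the ball of radius $R+1$ around the origin. Let $L\ge1$ bound, on $\mathcal B$, the losses, the norms of their gradients and Hessians, and the Lipschitz constants of their Hessians. Let $\sigma>0$ be such that, at each $W\in\mathcal B$, the $K$ gradients lie in some ball of radius $\sigma$. A term shared by all domains does not affect $\sigma$.

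Let $\lambda_r$ denote the $r$-th smallest eigenvalue. Derivatives of $\mathcal L$ are taken in $W$.

**Definition 1.** For $s\ge0$ and $0\le\epsilon<1$, let
$$v_r^\epsilon(s)=\max\big\{\mathcal L(\mathbf p,W):\ \mathbf p\in\Delta,\ \|\nabla\mathcal L(\mathbf p,W)\|\le\epsilon,\ \lambda_r(\nabla^2\mathcal L(\mathbf p,W))\ge-s-\epsilon\big\},$$
and let $v_r(s)=v_r^0(s)$.

Thus $v_r(0)\le v$ says that every stationary point of a mixture with loss above $v$ has at least $r$ negative eigenvalues. The feasible set in Definition 1 is compact and contains the global minimizers of all mixtures. Hence $v_r(s)\ge\mathcal F_{\rm ens}$, and $v_r^\epsilon(s)\downarrow v_r(s)$ as $\epsilon\downarrow0$.

The quantity $v_r^\epsilon(s)$ is non-decreasing in $r$ and $s$. We take $1\le r\le\min\{d,K-1\}$ throughout, since larger $r$ is covered by $r=K-1$.

Our algorithms call a standard local search (cf. Nesterov and Polyak 2006). Proofs of all results are given in the appendix.

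**Lemma 1.** *Let $0<\epsilon<1$ and $G=\Psi\circ\mathbf f$, where $\Psi$ is smooth and $\nabla\Psi\in\Delta$ everywhere. Let $M\ge1$ bound the gradient, the Hessian and the Hessian's Lipschitz constant of $G$ on $\mathcal B$. From any $W\in\mathcal B$, at most $24LM^2/\epsilon^3$ gradient or negative-curvature steps reach a point $W'=\mathrm{LS}(G,W)\in\mathcal B$ with $G(W')\le G(W)$ and*
$$\|\nabla G(W')\|\le\epsilon,\qquad\nabla^2G(W')\succeq-\tfrac\epsilon2I.\tag{1}$$

We smooth the maximum by $S_\beta(\mathbf y)=\frac1\beta\ln\sum_ie^{\beta y_i}$. For the objectives below, $M$ is polynomial in $L$ and the smoothing parameters. Cost is measured in exact evaluations of the losses and their first two derivatives, and we have not optimized the polynomials.

### 3.1 Releasing the Adversary

Let $\bar f=\frac1K\sum_kf_k$. We let the adversary control only a fraction $\tau$ of the distribution, and keep the rest uniform:
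$$G_\tau(W)=(1-\tau)\bar f(W)+\tau S_\beta(\mathbf f(W)).$$
Alg. 1 increases $\tau$ slowly. It needs to know neither $r$ nor $v_r$.

> **Algorithm 1: Gradually Released Adversary**
>
> **Input:** $\epsilon\in(0,1)$ and $W_{-1}\in\mathcal B$
> 1. Set $\beta=16L^2K/\epsilon^3$ and $J=\lceil(L+1)/\epsilon\rceil$.
> 2. For $j=0,\dots,J$, set $W_j=\mathrm{LS}(G_{j/J},W_{j-1})$.
> 3. Return the iterate $\widehat W$ with the smallest $\mathcal F$.

Call $W$ *crowded* if at least $r+1$ domains satisfy $f_k(W)\ge\mathcal F(W)-\epsilon$. Local search can stop at a high value only at a crowded point.

**Lemma 2.** *Let $W\in\mathcal B$ satisfy (1) for $G_\tau$, with $\beta$ as in Alg. 1. If $\tau=0$ or $W$ is not crowded, then $G_\tau(W)\le v_r^\epsilon(0)+\epsilon$.*

Because $\tau$ moves slowly, the first crowded iterate still has a small mean loss. At that iterate, $r+1$ domains nearly share the worst loss, so the worst loss is small too.

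**Theorem 1.** *Alg. 1 uses $\mathrm{poly}(K,L,1/\epsilon)$ evaluations. For all $r$ simultaneously, its output satisfies*
$$\mathcal F(\widehat W)\le\frac K{r+1}\big(v_r^\epsilon(0)+3\epsilon\big).$$
*Consequently $\mathcal F^*\le\frac K{r+1}v_r(0)$.*

If the stationary points counted by $v_r(0)$ are $\alpha$-optimal for their own mixtures, then $v_r(0)\le\alpha\mathcal F_{\rm ens}$. This gives a single-model counterpart of the guarantee of Chen et al.

**Corollary 1.** *Suppose that, for every mixture, each stationary point with fewer than $r$ negative eigenvalues has loss at most $\alpha$ times the minimum of that mixture. Then $\mathcal F^*\le\frac{\alpha K}{r+1}\mathcal F_{\rm ens}$. In particular, if $\alpha=1$ and $K=r+1$, then*
$$\min_W\max_{\mathbf p\in\Delta}\mathcal L(\mathbf p,W)=\max_{\mathbf p\in\Delta}\min_W\mathcal L(\mathbf p,W).$$

**Remark.** For two domains, sharing a model costs nothing whenever all non-optimal stationary points of the mixtures are strict saddles. The existence statements also hold on a compact Riemannian manifold, by the same proofs with global minimization in place of LS. Real and complex Rayleigh quotients have $r=1$ and $r=2$, so Corollary 1 recovers the classical thresholds $K=2$ and $K=3$ without using any algebraic structure.

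Descending on $\mathcal F$ directly does not give Theorem 1.

**Proposition 1.** *For every $r\ge1$ and $H\ge1$, there is an instance with $K=r+1$ and $v_r(0)\le4$ in which $\mathcal F$ has a strict local minimum of value $H+2$.*

### 3.2 Regularizing the Adversary

Theorem 1 uses only the signs of the eigenvalues. Using their sizes gives a bound that is logarithmic in $K$. We regularize the adversary by its KL-divergence from the uniform prior $\mathbf 1/K$, capped at $\ln(K/r)$:
$$\max_{\mathbf p\in\Delta}\Big\{\mathbf p^\top\mathbf f-\tfrac1\beta\min\big\{\mathcal D_{\rm KL}(\mathbf p\|\mathbf 1/K),\ \ln\tfrac Kr\big\}\Big\}+\tfrac1\beta\ln\tfrac Kr=\max\Big\{\mathcal F,\ S_\beta(\mathbf f)-\tfrac{\ln r}\beta\Big\}.$$
We smooth the right-hand side with parameters $\delta,N>0$:
$$\Phi_\beta=S_{N\beta}(f_0,f_1,\dots,f_K),\qquad\text{where}\quad f_0=S_\beta(\mathbf f)+\frac{\delta-\ln r}\beta.$$
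Alg. 2 lowers the weight $1/\beta$ of the regularizer until it reaches $\sigma^2/(r\gamma)$.

> **Algorithm 2: Annealed Capped-KL Adversary**
>
> **Input:** $r$, $\gamma>0$, $\epsilon\in(0,1)$ and $W_0\in\mathcal B$
> 1. Set $b=r\gamma/\sigma^2$, $\delta=\epsilon b$ and $N=\max\{16r\gamma K/(\epsilon\delta^2),\,K/\delta\}$.
> 2. Set $J=\lceil(L+(N+1)L^2b)/\epsilon\rceil$ and $\beta_j=jb/J$.
> 3. For $j=1,\dots,J$, set $W_j=\mathrm{LS}(\Phi_{\beta_j},W_{j-1})$.
> 4. Return $W_J$.

Let $\mathbf p_\beta(W)\in\Delta$ be the gradient of $\Phi_\beta$ with respect to $(f_1,\dots,f_K)$. The next lemma limits the negative curvature that the adversary's response can hide.

**Lemma 3.** *With the parameters of Alg. 2, let $0<\beta\le b$, and let $W\in\mathcal B$ satisfy (1) for $\Phi_\beta$. Then $\mathcal L(\mathbf p_\beta(W),W)\le v_r^\epsilon(\beta\sigma^2/r)$.*

The left-hand side is the derivative of $\beta\Phi_\beta(W)$ in $\beta$. Integrating along the run gives our second bound.

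**Theorem 2.** *Alg. 2 uses $\mathrm{poly}(K,L,\gamma,b,1/b,1/\epsilon)$ evaluations, and*
$$\mathcal F(W_J)\le\frac1\gamma\int_0^\gamma v_r^\epsilon(s)\,ds+\frac{\sigma^2\ln(K/r)}{r\gamma}+3\epsilon.$$
*Consequently, for every $\gamma>0$,*
$$\mathcal F^*\le\frac1\gamma\int_0^\gamma v_r(s)\,ds+\frac{\sigma^2\ln(K/r)}{r\gamma}\le v_r(\gamma)+\frac{\sigma^2\ln(K/r)}{r\gamma}.\tag{2}$$

**Remark.** The bound (2) does not involve the dimension or the smoothness of the losses. It says that one model serves up to $r\exp(\eta r\gamma/\sigma^2)$ domains with loss at most $v_r(\gamma)+\eta$. The cap on the regularizer is what replaces $\ln K$ by $\ln(K/r)$. For $K=r+2$, it makes the excess $O(\sigma^2/(r^2\gamma))$.

## 4 Lower Bounds

We now show that both guarantees are sharp. All instances satisfy Assumption 1.

### 4.1 The Multiplicative Bound

A query may return the losses and all their available derivatives at one point.

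**Theorem 3.** *Let $1\le r\le K-2$ and $\eta\in(0,1)$. There are $R$, $L$ and $\epsilon>0$ such that the following holds in dimension $d=Kr+D$, for every $D\ge1$.*

*(a) Some instance has $v_r^\epsilon(0)\le1+2\eta$ and $\mathcal F^*\ge(1-\eta)\frac K{r+1}$.*

*(b) For every randomized algorithm making $Q$ queries, there is an instance with $v_r^\epsilon(0)\le1+2\eta$ and $\mathcal F^*\le1+\eta$ on which the output has $\mathcal F\ge(1-\eta)\frac K{r+1}$ with probability at least $1-(Q+1)2^{-D}$.*

**Remark.** By (a), the factor $K/(r+1)$ is the exact worst-case price of a single model. By (b), it is also the best factor that polynomially many queries can guarantee, even when that price is absent.

### 4.2 The Additive Bound

**Theorem 4.** *Fix $\sigma,\gamma>0$.*

*(a) There is an absolute constant $c_1>0$ such that, whenever $r+2\le K\le4^r$, some instance has*
$$\mathcal F^*\ge v_r(\gamma)+c_1\frac{\sigma^2\ln(K/r)}{r\gamma}.$$

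*(b) If $K/r\to\infty$ and $\ln K=o(r)$, there are instances with*
$$\mathcal F^*\ge\frac1\gamma\int_0^\gamma v_r(s)\,ds+(1-o(1))\frac{\sigma^2\ln(K/r)}{r\gamma}.$$

**Remark.** These instances are linear losses confined near a sphere. Applying Theorem 2 to them shows that, for any $K\ge n\ge2$ unit vectors $a_k\in\mathbb R^n$, some unit vector $u$ satisfies
$$\max_k\langle a_k,u\rangle\le\sqrt{\frac{2\ln(K/(n-1))}{n-1}}.\tag{3}$$
Jones and McPartlon (2020) obtain $\sqrt{2\ln(K/n)/n}\,\big(1+O(1/\log(K/n))\big)$ for $K\ge16n$.

## 5 Conclusion

In this work, we determine the worst-case loss that one non-convex model can be guaranteed to reach, given the landscape of the domain mixtures. With $r$ directions of negative curvature at every bad stationary point, $r+1$ domains can share a model at no cost. Further domains have a sharp multiplicative price and a sharp additive price. The hypothesis is a property of the model class, and we have not established it for deep networks. It also remains open whether the additive bound is tight when $\ln K$ is much larger than $r$.

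## Appendix

We use the following standard facts. For twice differentiable functions $\mathbf h=(h_1,\dots,h_n)$ and weights $\pi_i\propto e^{\beta h_i}$ summing to one,
$$\max_ih_i\le S_\beta(\mathbf h)\le\sum_i\pi_ih_i+\frac{\ln n}\beta,\qquad\nabla S_\beta(\mathbf h)=\sum_i\pi_i\nabla h_i,\tag{4}$$
$$u^\top\nabla^2S_\beta(\mathbf h)\,u=\sum_i\pi_i\,u^\top\nabla^2h_i\,u+\beta\operatorname{Var}_{i\sim\pi}\langle\nabla h_i,u\rangle.\tag{5}$$
We also use $e^{-x}\le2/x^2$ for $x>0$.

### Proof of Lemma 1

At every point, $\nabla G$ is the gradient of a mixture. Hence $\langle\nabla G(W),W\rangle\ge\|W\|$ when $\|W\|\ge R$.

If $\|\nabla G\|>\epsilon$, move by $-\nabla G/M^2$. This step has length at most $1$. When $\|W\|\ge R$, it changes $\|W\|^2$ by at most $(1-2\|W\|)/M^2<0$. So the new point is in $\mathcal B$, and $G$ decreases by at least $\epsilon^2/(2M^2)$.

If $\|\nabla G\|\le\epsilon$, then $\|W\|<R$. If (1) fails, take a unit vector $u$ with $u^\top\nabla^2G\,u<-\epsilon/2$ and $\langle\nabla G,u\rangle\le0$. Move by $\epsilon u/(2M)$. The new point is in $\mathcal B$, and $G$ decreases by at least
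$$\frac{\epsilon^3}{16M^2}-\frac{\epsilon^3}{48M^2}=\frac{\epsilon^3}{24M^2}.$$
Since $\nabla\Psi\in\Delta$, the values of $G$ on $\mathcal B$ differ by at most $L$. This bounds the number of steps. ∎

### Proof of Lemma 2

Let $\pi_k\propto e^{\beta f_k(W)}$ and $\mathbf p=(1-\tau)\mathbf 1/K+\tau\pi$. Then $\nabla\mathcal L(\mathbf p,W)=\nabla G_\tau(W)$ has norm at most $\epsilon$. We show that $\lambda_r=\lambda_r(\nabla^2\mathcal L(\mathbf p,W))\ge-\epsilon$. For $\tau=0$, this is immediate from (1).

Otherwise, the set $A=\{k:f_k(W)\ge\mathcal F(W)-\epsilon\}$ has at most $r$ elements. Let $E$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $\nabla^2\mathcal L(\mathbf p,W)$. Requiring $\langle\nabla f_k,u\rangle$ to be the same for all $k\in A$ imposes at most $r-1$ linear conditions. So some unit vector $u\in E$ satisfies them.

For $k\notin A$ we have $\pi_k\le e^{-\beta\epsilon}$. Therefore
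$$\beta\operatorname{Var}_\pi\langle\nabla f_k,u\rangle\le4\beta L^2Ke^{-\beta\epsilon}\le\frac{8L^2K}{\beta\epsilon^2}=\frac\epsilon2.$$
By (1) and (5), $-\epsilon/2\le u^\top\nabla^2G_\tau\,u\le\lambda_r+\epsilon/2$, as required.

Thus $\mathcal L(\mathbf p,W)\le v_r^\epsilon(0)$. By (4), $G_\tau(W)\le\mathcal L(\mathbf p,W)+(\ln K)/\beta\le v_r^\epsilon(0)+\epsilon$. ∎

### Proof of Theorem 1

Write $v=v_r^\epsilon(0)$. On $\mathcal B$ we have $0\le S_\beta(\mathbf f)-\bar f\le L+1$. Hence $\bar f\le G_\tau$ and $G_{j/J}\le G_{(j-1)/J}+\epsilon$.

If none of $W_0,\dots,W_J$ is crowded, Lemma 2 gives $\mathcal F(W_J)\le G_1(W_J)\le v+\epsilon$.

Otherwise, let $W_j$ be the first crowded one. If $j=0$, Lemma 2 gives $\bar f(W_0)\le v+\epsilon$. If $j\ge1$, Lemma 2 applies to $W_{j-1}$, so
$$\bar f(W_j)\le G_{j/J}(W_j)\le G_{j/J}(W_{j-1})\le G_{(j-1)/J}(W_{j-1})+\epsilon\le v+2\epsilon.$$
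Since $W_j$ is crowded and the losses are non-negative,
$$(r+1)\big(\mathcal F(W_j)-\epsilon\big)\le K\bar f(W_j)\le K(v+2\epsilon).$$
As $K\ge r+1$, this proves the bound on $\mathcal F(\widehat W)$. The cost follows from Lemma 1, and letting $\epsilon\downarrow0$ bounds $\mathcal F^*$. ∎

### Proof of Proposition 1

We first analyze a family that is used again for Theorem 4. For unit vectors $a_k\in\mathbb R^d$ and $H,\rho>0$, let
$$f_k(W)=c_0+\sigma\langle a_k,W\rangle+H(\|W\|^2-\rho^2)^2,\tag{6}$$
where $c_0$ makes the losses non-negative. Assumption 1 holds, and the gradients lie in a ball of radius $\sigma$.

With $a=\sum_kp_ka_k$ and $\kappa=4H(\rho^2-\|W\|^2)$,
$$\nabla\mathcal L=\sigma a-\kappa W,\qquad\nabla^2\mathcal L=-\kappa I+8HWW^\top.\tag{7}$$
At a stationary point $\sigma a=\kappa W$, so
$$\mathcal L=c_0+\kappa\|W\|^2+\frac{\kappa^2}{16H}=c_0+\kappa\rho^2-\frac{3\kappa^2}{16H}\le c_0+\kappa\rho^2.\tag{8}$$

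Now take $d=r$, $\sigma=\rho=1$ and $c_0=2$. Let $a_1,\dots,a_{r+1}$ be the vertices of a centered regular simplex. By (7), $\lambda_r=4H(3\|W\|^2-1)$. A stationary point with $\lambda_r\ge0$ therefore has $\|W\|\ge1/\sqrt3$ and $|\kappa|=\|a\|/\|W\|\le\sqrt3$. By (8), $v_r(0)\le4$.

On the other hand, $\max_k\langle a_k,W\rangle\ge\|W\|/r$, so $\mathcal F(W)\ge2+H+\|W\|/r-2H\|W\|^2$. Thus $W=0$ is a strict local minimum of value $H+2$. ∎

### Proof of Lemma 3

Let $q_k\propto e^{\beta f_k}$ for $1\le k\le K$, and let $\pi_k\propto e^{N\beta f_k}$ for $0\le k\le K$. Then $\mathbf p=\mathbf p_\beta(W)$ has entries $p_k=\pi_0q_k+\pi_k$, and $\nabla\mathcal L(\mathbf p,W)=\nabla\Phi_\beta(W)$.

For a direction $u$, write $g_k=\langle\nabla f_k,u\rangle$, so that $g_0=\sum_{k\ge1}q_kg_k$. Applying (5) twice gives
$$u^\top\nabla^2\Phi_\beta\,u=u^\top\nabla^2\mathcal L(\mathbf p,W)\,u+\pi_0\beta\operatorname{Var}_q(g)+N\beta\operatorname{Var}_\pi(g).\tag{9}$$

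Let $A=\{k\ge1:q_k>1/r\}$, and let $A^c$ be its complement in $\{1,\dots,K\}$. Then $|A|\le r-1$ and $\sum_{k\in A^c}q_k\le1-|A|/r$. Define $E$ as in the proof of Lemma 2, and let
$$U=\{u\in E:\ g_k=g_0\text{ for all }k\in A\}.$$
This subspace has dimension at least $r-|A|$.

Let $\mathbf c$ be the center of a ball of radius $\sigma$ containing the gradients. Averaging over an orthonormal basis of $U$ yields a unit vector $u\in U$ with
$$\sum_{k\in A^c}q_k\langle\nabla f_k-\mathbf c,u\rangle^2\le\frac{\sigma^2(1-|A|/r)}{r-|A|}=\frac{\sigma^2}r.$$
Since $g_k=g_0$ on $A$, the number $g_0$ is also the $q$-weighted mean of the $g_k$ over $A^c$. A weighted mean minimizes the weighted sum of squared deviations, so
$$\operatorname{Var}_q(g)=\sum_{k\in A^c}q_k(g_k-g_0)^2\le\frac{\sigma^2}r.$$

For $k\in A^c$, the inequality $q_k\le1/r$ reads $\beta f_k\le\beta f_0-\delta$. Hence $\pi_k\le e^{-N\delta}$. Using $|g_k-g_0|\le2\sigma$ and $\beta\sigma^2\le r\gamma$,
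$$N\beta\operatorname{Var}_\pi(g)\le N\beta\sum_{k\in A^c}\pi_k(g_k-g_0)^2\le4Nr\gamma Ke^{-N\delta}\le\frac{8r\gamma K}{N\delta^2}\le\frac\epsilon2.$$
Now (1) and (9) give $\lambda_r(\nabla^2\mathcal L(\mathbf p,W))\ge-\beta\sigma^2/r-\epsilon$. The claim follows from Definition 1. ∎

### Proof of Theorem 2

We have $\beta\Phi_\beta(W)=\Lambda(\beta\mathbf f(W))$ for the fixed function
$$\Lambda(\mathbf y)=S_N\big(S_1(\mathbf y)+\delta-\ln r,\ y_1,\dots,y_K\big).$$
By (4) and $N\ge K/\delta$,
$$\Lambda(\mathbf y)\ge\max_ky_k,\qquad\Lambda(\mathbf 0)\le\ln(K/r)+2\delta.$$
For fixed $W\in\mathcal B$, the function $\psi(\beta)=\Lambda(\beta\mathbf f(W))$ has derivative $\mathcal L(\mathbf p_\beta(W),W)\le L$. Applying (5) twice in the variable $\beta$ gives $\psi''\le(N+1)L^2$.

Let $V_j=\Lambda(\beta_j\mathbf f(W_j))$. Then $V_1\le\Lambda(\mathbf 0)+bL/J$. For $1\le j<J$, the descent property of LS, Taylor's theorem and Lemma 3 give
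$$V_{j+1}\le\Lambda(\beta_{j+1}\mathbf f(W_j))\le V_j+\frac bJ\,v_r^\epsilon\Big(\frac{j\gamma}J\Big)+\frac{(N+1)L^2b^2}{2J^2}.$$
The function $v_r^\epsilon$ is non-negative and non-decreasing, so
$$\frac1J\sum_{j=1}^{J-1}v_r^\epsilon(j\gamma/J)\le\frac1\gamma\int_0^\gamma v_r^\epsilon(s)\,ds.$$
Summing over $j$ and dividing by $b$,
$$\mathcal F(W_J)\le\frac{V_J}b\le\frac1\gamma\int_0^\gamma v_r^\epsilon(s)\,ds+\frac{\ln(K/r)}b+\frac{2\delta}b+\frac{L+(N+1)L^2b}J.$$
The last two terms total at most $3\epsilon$. The cost follows from Lemma 1, and (2) follows by dominated convergence as $\epsilon\downarrow0$. ∎

### Proof of Theorem 3

Let $x=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^r$. Put $y_k=\|x_k\|^2$ and $t=\sum_ky_k$, and let $e_j$ be the $j$-th elementary symmetric polynomial. For $C>0$ and $\theta\in[0,C]$, define
$$f_k^\theta(x)=Ky_k+\eta\,e_2(y)+C(t-1)^2+\theta\exp(-t)\,e_{r+2}(y).$$
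The last term penalizes points with more than $r+1$ non-zero blocks.

**Step 1: every stationary point of a mixture with $\lambda_r\ge0$ has $e_{r+2}(y)=0$ and loss at most $1+\eta$.**

Write the mixture as $\varphi(y)$, and let $I=\{k:y_k>0\}$. Stationarity means that $\partial_k\varphi=0$ for $k\in I$. The second derivative in a direction $(u_1,\dots,u_K)$ is
$$2\sum_k\partial_k\varphi\,\|u_k\|^2+w^\top\nabla^2\varphi\,w,\qquad w_k=2\langle x_k,u_k\rangle.\tag{10}$$
Directions with each $u_k$ a multiple of $x_k$ correspond bijectively to vectors $w\in\mathbb R^I$. For those with $\sum_kw_k=0$, the expression (10) equals
$$-\eta\|w\|^2+\theta\exp(-t)\,w^\top\nabla^2e_{r+2}(y)\,w.\tag{11}$$

If $|I|=r+1$, then $e_{r+2}$ vanishes on $\mathbb R^I$. So (11) is negative definite on a subspace of dimension $r$.

If $|I|\ge r+2$, we use that $e_j^{1/j}$ is concave on the positive orthant (Marcus and Lopes 1957). This implies $w^\top\nabla^2e_{r+2}\,w\le0$ whenever $\langle\nabla e_{r+2},w\rangle=0$. So (11) is negative definite on a subspace of dimension at least $|I|-2\ge r$.

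Both cases contradict $\lambda_r\ge0$. Hence $|I|\le r$, and $e_{r+2}$ and its gradient vanish at $y$. Moreover, $\partial_k\varphi\ge0$ for $k\notin I$, since otherwise (10) is negative definite on the $r$-dimensional block $k$. Thus
$$\partial_k\varphi=Kp_k+\eta(t-y_k)-2C(1-t)\ge0\quad\text{for all }k,$$
with equality on $I$.

The equality gives $t\le1$, which also holds when $I$ is empty. Choosing $k$ with $p_k\le1/K$ gives $2C(1-t)\le1+\eta$. Finally, $\sum_ky_k\partial_k\varphi=0$ reads $K\mathbf p^\top y+2\eta e_2(y)=2Ct(1-t)$. Therefore
$$\varphi(y)\le2Ct(1-t)+C(1-t)^2\le2C(1-t)\le1+\eta.$$

**Step 2: for large $C$, $\max_kf_k^C(x)\ge(1-\eta)K/(r+1)$ for all $x$.**

Otherwise there are counterexamples along a sequence $C\to\infty$. They satisfy $y_k\le(1-\eta)/(r+1)$ for all $k$, so they have a limit point $y$. The two penalty terms force $t=1$ and $e_{r+2}(y)=0$ at this limit. Then $y$ has at most $r+1$ non-zero entries and they sum to $1$, a contradiction. Fix such a $C$.

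**Step 3: the instances.**

Add a variable $z\in\mathbb R^D$ and set
$$f_k(x,z)=f_k^{\theta(z)}(x)+\omega(z),\qquad\omega(z)=\max\{\|z\|^2-1,0\}^3.$$
The *plain* instance has $\theta\equiv C$. For $\|z_0\|\le1$, the *planted* instance has $\theta(z)=C\chi(\|z-z_0\|^2)$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, with $\chi(0)=0$ and $\chi=1$ on $[1/4,\infty)$.

The term containing $e_{r+2}$ contributes a bounded amount to $\langle\nabla f_k,W\rangle$. The terms $C(t-1)^2$ and $\omega$ make this inner product grow at least quartically in $\|W\|$. So Assumption 1 holds, and $R$ and $L$ can be chosen independently of $D$ and $z_0$.

Consider any sequence of these instances, with points feasible in the definition of $v_r^\epsilon(0)$ and with $\epsilon\to0$. Pass to a subsequence on which $(\mathbf p,x,\theta(z))$ converges. By eigenvalue interlacing, $\lambda_r$ of the $x$-block of the Hessian is at least $\lambda_r$ of the full Hessian. So Step 1 applies to the limit, and $e_{r+2}(y)\to0$. Since the gradient in $z$ tends to zero, we get $\nabla\omega(z)\to0$ and hence $\omega(z)\to0$. The limiting loss is therefore at most $1+\eta$. It follows that one $\epsilon>0$ gives $v_r^\epsilon(0)\le1+2\eta$ for all the instances.

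The plain instance and Step 2 now prove (a).

For (b), each planted instance has $\mathcal F^*\le1+\eta$, as witnessed by $z=z_0$ and $y_k=1/K$. Run the algorithm on the plain instance, and draw $z_0$ independently and uniformly from the unit ball. Each query, and the output, has $\|z-z_0\|\le1/2$ with probability at most $2^{-D}$. If none does, the run on the planted instance is identical and Step 2 applies to its output. Averaging over $z_0$ gives the required instance. ∎

### Proof of Theorem 4

Use the family (6) in dimension $n=r+1$. Call $h=\min_{\|u\|=1}\max_k\langle a_k,u\rangle$ the *value* of the configuration $(a_k)$. By (7), $\lambda_r=-\kappa$. So (8) gives the first inequality below, and $\mathcal F(W)\ge c_0+\sigma h\|W\|+H(\|W\|^2-\rho^2)^2$ gives the second:
$$v_r(s)\le c_0+s\rho^2,\qquad\liminf_{H\to\infty}(\mathcal F^*-c_0)\ge\sigma\rho h.\tag{12}$$

Suppose $h>0$. Up to an error that vanishes as $H\to\infty$, (12) yields
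$$\mathcal F^*-v_r(\gamma)\ge\frac{\sigma^2h^2}{4\gamma}\quad\text{for }\rho=\frac{\sigma h}{2\gamma},\qquad\mathcal F^*-\frac1\gamma\int_0^\gamma v_r\ge\frac{\sigma^2h^2}{2\gamma}\quad\text{for }\rho=\frac{\sigma h}\gamma.$$
It remains to find configurations with $h^2=\Omega(\ln(K/r)/r)$ for (a), and with $h^2\ge(2-o(1))\ln(K/r)/r$ for (b). Using fewer than $K$ vectors is allowed, since vectors can be repeated.

Split $\mathbb R^n$ into orthogonal blocks carrying configurations of values $h_i>0$. If a unit vector has block norms $t_i$, then $1=\sum_it_i^2\le(\max_ih_it_i)^2\sum_ih_i^{-2}$. So the union of the configurations satisfies
$$h^2\ge\Big(\sum_ih_i^{-2}\Big)^{-1}.\tag{13}$$

**Part (a), $n<K\le3n$.** Use $j=\min\{K-n,n\}$ blocks of dimensions $m_i\le2n/j$, each carrying a regular simplex. This takes $n+j\le K$ vectors, and $h_i=1/m_i$. By (13), $h^2\ge j/(2n^2)$. This suffices because $\ln(K/r)\le(K-r)/r\le3j/r$ and $n\le2r$.

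**Part (a), $3n<K\le4^r$.** Let $m=\min\{n,\lfloor\log_3(K/n)\rfloor\}$, so that $m=\Omega(\ln(K/r))$. Use $\lceil n/m\rceil$ blocks of dimension at most $m$. In each block take a $1$-net of the unit sphere with at most $3^m$ points, which has value at least $1/2$. This takes at most $n3^m\le K$ vectors, and (13) gives $h^2\ge m/(8n)$.

**Part (b).** Let $\ell=\ln(K/n)$, so that $\ell\to\infty$ and $\ell=o(n)$. Use blocks whose dimensions lie between $m_0=\min\{n,\lceil\ell^2\rceil\}$ and $2m_0$. In a block of dimension $m$, draw $\lfloor e^\ell\rfloor$ independent uniform unit vectors.

Fix $\xi\in(0,1)$ and let $t=\sqrt{2(1-\xi)\ell/m}$. Since $t\to0$ and $mt^2\to\infty$, the standard estimate for spherical caps gives
$$\Pr[\langle a,u\rangle\ge t]=\exp\big(-(1+o(1))mt^2/2\big)=e^{-(1-\xi+o(1))\ell}.$$
Hence a fixed unit vector $u$ has all its inner products below $t$ with probability at most $\exp(-e^{(\xi-o(1))\ell})$.

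The sphere of the block has a $(1/m)$-net with at most $(3m)^m=\exp(O(\ell^3))$ points. By a union bound, some draw has value at least $t-1/m=(1-o(1))t$. Then (13) gives $h^2\ge(2-o(1))(1-\xi)\ell/n$. Since $\xi$ is arbitrary, (b) follows. ∎

Finally, (12) holds for every configuration. Combining it with (2) for $\sigma=\rho=1$ gives $h\le\gamma/2+\ln(K/r)/(r\gamma)$. Minimizing over $\gamma$ proves (3).
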